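# A short proof that precedence-constrained scheduling is W[2]-hard parameterized by width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering a question of Mnich and Wiese, van Bevern et al. (DOOR 2016) proved that P2|prec, $p_j\in\{1,2\}$|$C_{\max}$ is W[2]-hard parameterized by the width of the precedence order. The hard part of their proof is the W[2]-hardness of Binary Shuffle Product, which asks whether a binary word is an interleaving of given words. We replace this part by a direct reduction from Set Cover, in which each set is one code word and the cover is tested once. The shift functions, the repeated tests, and the pigeonhole argument of the known proofs are no longer needed.

## 1 Introduction

We revisit the hardness of the following problem for partial orders of small width.

**Problem 1.1 (Precedence-constrained scheduling).**

*Input:* A number of identical machines and a set of jobs, partially ordered by $\prec$, where job $j$ has a length $p_j$ and occupies $\mathrm{size}_j$ machines (one, unless stated otherwise).

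*Find:* Nonnegative integer starting times that minimize the makespan $C_{\max}$. Jobs run without interruption, no job starts before its predecessors have finished, and the running jobs never occupy more machines than exist.

Mnich and Wiese [8] asked whether the problem with unit sizes is fixed-parameter tractable when parameterized by the width and the maximum job length. The main result of van Bevern et al. [2, Theorems 2.4 and 2.11] rules this out unless FPT = W[2]. It states that the following problems are W[2]-hard:

1. P2|prec, $p_j\in\{1,2\}$|$C_{\max}$ (two machines, lengths one and two), parameterized by the width.
2. P3|prec, $p_j=1$, $\mathrm{size}_j\in\{1,2\}$|$C_{\max}$ (three machines, unit lengths, sizes one and two), parameterized by the width.
3. Binary Shuffle Product, parameterized by the number of words.

Result (3), which settled a question of Rizzi and Vialette [9], carries the difficulty, and the other two follow from it quickly. We prove all three. The only result we assume is the W[2]-hardness of Set Cover.

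**Known proofs.** We are aware of two proofs of (3). Following Bodlaender and Fellows [3], van Bevern et al. [2] represent the choice of a vertex by the shift of a source word against the target word. This shift can drift along the word. They therefore repeat their whole pattern $2k(n-1)+1$ times, show that the shifts are monotone and bounded, and find a repetition without drift by the pigeonhole principle. They then decode a dominating set from the positions of the blocks.

Bodlaender and Mallem [5] strengthened (1)–(3) to XNLP-completeness. They start from a counter machine problem and again use shifts, repetition, and the pigeonhole principle.

**A simpler proof.** Drift is possible in both proofs because one source word consists only of $a$s and can stand in for the $a$ of any other word. Our instances have no such word. Exactly $k+1$ source words contain the letter $a$, and none contains $aa$. Every factor $a^{k+1}$ of the target thus takes exactly one letter from each of them. This lets us force each of these words to present one entire set at a fixed place in the target, where the cover is tested. The Appendix, which is not needed for (1)–(3), shows that the same observation also removes the repetition from the XNLP-hardness proof.

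Several ingredients are taken from [2]: the route through Shuffle Product, the encoding of a bit as $ab$ or $abb$, the test by a run of $b$s that is one letter too short, and a filler word of $b$s. The reduction to scheduling in Section 2.2 is also theirs, and we include its proof for completeness. Choosing one gadget from each of several lists while padding absorbs the others is a familiar pattern from lower bounds for string similarity measures [1, 6].

**Preliminaries.** The *width* of a partial order is the largest number of pairwise incomparable elements. An order that is covered by $w$ chains has width at most $w$. A polynomial-time many-one reduction preserves W[2]-hardness if the new parameter is bounded by a computable function of the old one [7]. Hardness of a scheduling problem refers to deciding whether makespan at most a given $T$ is achievable.

We write $s[x]$ for the $x$th letter of a word $s$, $|s|$ for its length, and $s^h$ for the concatenation of $h$ copies of $s$. A *factor* is a contiguous subword. An *$a$-block* is a maximal factor consisting of $a$s, and *$b$-blocks* are defined likewise.

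## 2 Shuffle products and parallel machines

Section 2.1 contains the new reduction. Section 2.2 derives the scheduling results from it.

### 2.1 W[2]-hardness of Binary Shuffle Product

**Definition 2.1 (shuffle).** A word $t$ is a *shuffle* of $s_1,\dots,s_r$ if its positions can be partitioned into $r$ classes such that the $i$th class, read from left to right, spells $s_i$.

**Problem 2.2 (Binary Shuffle Product).**

*Input:* Source words $s_1,\dots,s_r$ and a target word $t$ over a two-letter alphabet.

*Parameter:* $r$.

*Question:* Is $t$ a shuffle of $s_1,\dots,s_r$?

**Theorem 2.3.** Binary Shuffle Product is W[2]-hard.

We reduce from the following W[2]-hard problem [7]. Dominating Set is the special case in which the sets are the closed neighborhoods of a graph.

**Problem 2.4 (Set Cover).**

*Input:* Sets $F_0,\dots,F_m\subseteq\{1,\dots,n\}$ and a positive integer $k\le m+1$.

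*Parameter:* $k$.

*Question:* Are there indices $d_1,\dots,d_k$, not necessarily distinct, with $F_{d_1}\cup\dots\cup F_{d_k}=\{1,\dots,n\}$?

**Construction 2.5.** The *code word* of a set $F\subseteq\{1,\dots,n\}$ is

$$
W(F):=ab^{\ell_1}\,ab^{\ell_2}\cdots ab^{\ell_n}\,ab^{2k+2},
\qquad\text{where }\ell_u:=\begin{cases}1&\text{if }u\in F,\\ 2&\text{otherwise.}\end{cases}
$$

Define the *padding* $Z$ and the *center* $C$ by

$$
Z:=W(\emptyset),\qquad C:=(a^{k+1}b^{2k+1})^n\,a^{k+1}b^{(k+1)(2k+2)}.
$$

Output the words

$$
s_0:=Z^{km+1},\qquad s_1=\dots=s_k:=W(F_0)\cdots W(F_m),\qquad t:=Z^{km}\,C\,Z^{km},
$$

together with the filler $s_{k+1}:=b^q$, where $q:=\max\{0,\ |t|-\sum_{i=0}^k|s_i|\}$.

Each of $s_1,\dots,s_k$ is meant to send the code word of one set into the center, while $s_0$ takes the copies of $Z$ that they leave unused (see Figure 2.1).

```
s0 =  Z   .   .   .  | Z  |  Z   Z   Z   .
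s1 =  .   W0  .   .  | W1 |  .   .   .   W2
s2 =  .   .   W0  W1 | W2 |  .   .   .   .
t  =  Z   Z   Z   Z  | C  |  Z   Z   Z   Z

Z  =  a    bb   a    bb   a    bb   a    b^6
W1 =  a    b    a    b    a    bb   a    b^6
W2 =  a    bb   a    bb   a    b    a    b^6
C  =  a^3  b^5  a^3  b^5  a^3  b^5  a^3  b^18
```

**Fig. 2.1.** An instance with $k=m=2$ and $n=3$ that is covered by $F_1=\{1,2\}$ and $F_2=\{3\}$. Here W$d$ stands for $W(F_d)$. Top: the placement of all code words. Bottom: the center in detail. The filler is not shown.

None of $s_0,\dots,s_k$ contains the factor $aa$, so the following applies to them.

**Observation 2.6.** Let $t$ be a shuffle of $s_0,\dots,s_{k+1}$, where $s_0,\dots,s_k$ do not contain the factor $aa$ and $s_{k+1}$ contains no $a$. Then every factor $a^{k+1}$ of $t$ takes exactly one letter from each of $s_0,\dots,s_k$.

*Proof.* The letters that a factor of $t$ takes from $s_i$ form a factor of $s_i$. Hence each of $s_0,\dots,s_k$ supplies at most one of the $k+1$ letters, and $s_{k+1}$ supplies none. ∎

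Construction 2.5 takes polynomial time and produces $k+2$ source words. Theorem 2.3 therefore follows from the next lemma.

**Lemma 2.7.** The Set Cover instance is a yes-instance if and only if $t$ is a shuffle of $s_0,\dots,s_{k+1}$.

*Proof.* (⇒) Let $F_{d_1},\dots,F_{d_k}$ be a cover and put $d_0:=km-(d_1+\dots+d_k)\in\{0,\dots,km\}$. For each $i\in\{0,\dots,k\}$, select the code word of $s_i$ that has $d_i$ code words before it. There are $2km+k+1$ code words in total. Exactly $km$ of them precede the selected one in their source word, so exactly $km$ follow it.

Place the former into the copies of $Z$ to the left of $C$ and the latter into those to the right, one per copy and keeping the order within each $s_i$. This is possible, and uses all $a$s of these copies, because every code word arises from $Z$ by deleting $b$s.

Place the $k+1$ selected code words into $C$, with the $j$th block of each going into the $j$th block of $C$. This fills the $a$-blocks and the last $b$-block exactly. For $u\le n$, some selected set contains $u$, so the $u$th $b$-block receives at most $1+2k$ letters, which fit. All positions of $t$ that are still unused carry the letter $b$, and they spell $s_{k+1}$.

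(⇐) Let $i\in\{0,\dots,k\}$. By Observation 2.6, each of the $n+1$ $a$-blocks of $C$ takes exactly one letter from $s_i$. Let $c_{i,u}$ be the number of $b$s in $s_i$ between the $u$th and the $(u+1)$st of these letters. These $b$s must lie in the $u$th $b$-block of $C$, so

$$
c_{0,u}+c_{1,u}+\dots+c_{k,u}\le 2k+1\qquad\text{for all }u\in\{1,\dots,n\}. \tag{2.1}
$$

In particular, $c_{i,u}<2k+2$. Since every code word ends in $b^{2k+2}$, the $n+1$ letters $a$ that $C$ takes from $s_i$ belong to a single code word $W(G_i)$. They are all of its $a$s, so $c_{i,u}=2$ unless $u\in G_i$. By (2.1), every $u$ therefore lies in some $G_i$. As $G_0=\emptyset$, the sets $G_1,\dots,G_k\in\{F_0,\dots,F_m\}$ form a cover. ∎

### 2.2 W[2]-hardness of the two scheduling problems

It remains to turn letters into jobs, which we do as in [2, Section 2.3].

**Theorem 2.8.** Parameterized by the width of the precedence order, both of the following are W[2]-hard:

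(i) P2|prec, $p_j\in\{1,2\}$|$C_{\max}$,

(ii) P3|prec, $p_j=1$, $\mathrm{size}_j\in\{1,2\}$|$C_{\max}$.

**Construction 2.9.** Take an instance $s_1,\dots,s_r,t$ of Binary Shuffle Product over the alphabet $\{1,2\}$. We may assume that each letter occurs as often in $t$ as in all source words together, since otherwise we can output a fixed no-instance.

Turn each $s_i$ into a chain of *workers*, one for each letter and in the same order. The letter is the *weight* of its worker. In case (i), the weight is the length of the job. In case (ii), it is the size. Then add *floor jobs* and fix the makespan bound $T$ as follows.

(i) For each position $x$ of $t$, add a job $z_x$ of length $t[x]$ and two incomparable unit jobs. Both unit jobs succeed $z_x$ and, if $x<|t|$, precede $z_{x+1}$. Let $T:=\sum_x(t[x]+1)$.

(ii) Add a chain $z_1\prec\dots\prec z_{|t|}$ of unit jobs, where $z_x$ has size $3-t[x]$. Let $T:=|t|$.

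*Proof (of Theorem 2.8).* The construction takes polynomial time, and $r+2$ chains cover all jobs. By Theorem 2.3, it suffices to show that makespan at most $T$ is achievable if and only if $t$ is a shuffle of $s_1,\dots,s_r$.

Every floor job lies on a chain of total length $T$, so the bound $T$ forces it to start as early as its predecessors allow. This placement is feasible and leaves one free *slot* beside each $z_x$. In case (i), slot $x$ is one machine for $t[x]$ time units, and both machines are busy between consecutive slots. In case (ii), it is $t[x]$ machines for one time unit. In either case, each worker must run within a single slot, and the workers in slot $x$ have total weight at most $t[x]$.

If $t$ is a shuffle, run in slot $x$ the worker whose letter is assigned to position $x$. It fits, and the order of each chain is respected.

Conversely, consider a schedule of makespan at most $T$. Each worker of weight 2 fills a slot with $t[x]=2$, and there are as many such workers as such slots. The workers of weight 1 must then occupy the equally many slots with $t[x]=1$, one each. Thus every slot $x$ holds exactly one worker, of weight $t[x]$. The workers of $s_i$ appear in their chain order, so the corresponding positions of $t$ spell $s_i$. ∎

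## 3 Conclusion

The W[2]-hardness of Binary Shuffle Product, and with it that of both scheduling problems, comes down to Observation 2.6 and the single inequality (2.1). The simplification costs nothing in the parameter, since we use $k+2$ source words just as [2] does. It also gives smaller instances: for Dominating Set on $n$ vertices, the target has length $O(kn^2)$ instead of $\Theta(k^2n^3)$.

## A Appendix: XNLP-hardness without repetition

Observation 2.6 also shortens the proof of the following stronger result.

**Theorem A.1 (Bodlaender and Mallem [5]).** Binary Shuffle Product is XNLP-hard.

We keep the source problem and the encoding of checks from [5]. The source problem is XNLP-complete under parameterized logspace reductions [4].

**Problem A.2 (NNCCM Acceptance).**

*Input:* Positive integers $k$ and $n$ in unary, and *checks* $P_1,\dots,P_r\subseteq\{1,\dots,k\}\times\{0,\dots,n\}$, each consisting of one or two pairs.

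*Parameter:* $k$.

*Question:* Are there integers $0\le x_{i,1}\le\dots\le x_{i,r}\le n$ for $i\in\{1,\dots,k\}$ such that each $P_j$ contains a pair $(i,v)$ with $x_{i,j}\ne v$?

*Proof (of Theorem A.1).* Let $\ell_{i,j,v}:=2$ if $(i,v)\in P_j$ and $\ell_{i,j,v}:=1$ otherwise. The condition on $P_j$ is then equivalent to

$$
1+\sum_{i=1}^k\ell_{i,j,x_{i,j}}\le k+|P_j|. \tag{A.1}
$$

Put $Y:=(abb)^{kn}$ and $C_j:=a^{k+1}b^{k+|P_j|}(a^{k+1}b^{2k+1})^n$. With products denoting concatenation, output

$$
s_0:=(ab)^{r(kn+n+1)},\qquad
s_i:=\Bigl(\prod_{j=1}^r\prod_{v=0}^n ab^{\ell_{i,j,v}}\Bigr)(ab)^n\quad(1\le i\le k),\qquad
t:=YC_1\,YC_2\cdots YC_r\,Y,
$$

and a filler $s_{k+1}$ as in Construction 2.5. This takes logarithmic space. Call a letter $a$ of a source word, together with the $b$-block after it, a *piece*.

(⇒) Given a solution, let $x_{i,0}:=0$ and $x_{i,r+1}:=n$, and fill $t$ from left to right:

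- The $j$th copy of $Y$ receives one piece per factor $abb$. It takes the next $x_{i,j}-x_{i,j-1}$ pieces of each $s_i$ with $1\le i\le k$, and then pieces of $s_0$ until it has $kn$.
- Each $a$-block of $C_j$, together with the following $b$-block, receives the next piece of each of $s_0,\dots,s_k$.

The first $b$-block of $C_j$ is long enough by (A.1), and the others receive at most $2k+1$ letters. This uses $r(n+1)+n$ pieces of each of $s_1,\dots,s_k$ and $r(n+1)+rkn$ pieces of $s_0$, that is, all pieces. It also uses every $a$ of $t$, and the filler takes the remaining positions.

(⇐) Given a shuffle, let $x_{i,j}$ be the number of $a$s that the first $j$ copies of $Y$ take from $s_i$. This number is nondecreasing in $j$. By Observation 2.6, each $C_j$ takes exactly $n+1$ letters $a$ from $s_i$, so $x_{i,j}\le n$. For the same reason, exactly $(j-1)(n+1)+x_{i,j}$ letters $a$ of $s_i$ lie before $C_j$.

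The piece of $s_i$ that begins in the first $a$-block of $C_j$ is therefore $ab^{\ell_{i,j,x_{i,j}}}$, and that of $s_0$ is $ab$. These pieces end before the second $a$-block of $C_j$, which holds the next $a$ of each word. All their $b$s thus lie in the first $b$-block of $C_j$, which gives (A.1). ∎
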